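\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title[Generic completeness of squared eigenfunctions]{On a generic domain of finite smoothness, the squared Dirichlet eigenfunctions are complete in the sense of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Privat and Sigalotti proved that the squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. We ask whether they are also complete. Let $d\ge2$ and let $m$ be finite. We show that, on a generic bounded $\mathcal C^m$ domain of $\R^d$, no nonzero function that is sufficiently smooth up to the boundary is orthogonal to all the squares, or even to all but finitely many. The squares are therefore complete for a Sobolev norm of negative order depending on $m$ and $d$. On the same domains, the Dirichlet spectrum of $-\Delta+V$ determines $V$ among all sufficiently smooth real potentials. For generic $\mathcal C^\infty$ domains both uniqueness statements hold within the Gevrey classes. The proof compares the heat traces of exponentially many small perturbations of a given domain.
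\end{abstract}

\maketitle

\section*{Introduction}

A family of functions may fail to provide coordinates in two opposite ways: it may be redundant, or it may be too small. For squared eigenfunctions both possibilities have a concrete meaning. If $\lambda_k$ is a simple Dirichlet eigenvalue of a domain $\Omega$, with normalized eigenfunction $\phi_k$, then a small potential $\tau W$ moves it by
$$
\tau\int_\Omega W\phi_k^2\,dx+O(\tau^2).
$$
Linear independence of the squares means that finitely many eigenvalues can be steered independently. Completeness means that, at first order, no potential goes unnoticed by the spectrum.

The basic example is the interval $(0,\pi)$, where $\phi_k^2=(1-\cos 2kx)/\pi$. These functions are independent, but they are orthogonal to every function that is odd about the midpoint. Breaking the symmetry with a background potential does not help. Two spectra are needed to recover a potential on an interval \cite{Borg}, and those with a given Dirichlet spectrum form an infinite-dimensional manifold \cite{PT}.

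In dimension $d\ge2$, Privat and Sigalotti \cite{PS} proved that the squares are linearly independent on a generic domain, by transporting this property from an orthotope along analytic deformations. Their work continues that of Micheletti \cite{Mi} and Uhlenbeck \cite{Uh} on generic simplicity. Among recent developments, let us mention the generic non-vanishing of the means of the eigenfunctions, studied by Boulard \cite{Bo}, and the generic independence of all their products on closed manifolds, due to F\"urst, Hekkelman and Leimbach \cite{FHL}. These properties involve finitely many eigenfunctions at a time. Completeness does not, and it fails on the orthotope that serves as a model in \cite{PS}.

The aim of this paper is to decide whether a smooth function can be orthogonal to all the squares on a generic domain. Let $m$ be finite and put
$$
\sigma=4(d+2)(m+1),\qquad r=d\sigma .
$$
We prove that a generic bounded $\mathcal C^m$ domain has the following two properties, simultaneously for all real $V,W\in\mathcal C^r(\overline\Omega)$. Here $\lambda_k(V)$ and $\phi_k$ are the Dirichlet eigenvalues and eigenfunctions of $-\Delta+V$.
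\begin{align}
\int_\Omega W\phi_k^2\,dx=O(k^{-\sigma})&\quad\Longrightarrow\quad W=0,\label{I1}\\
\lambda_k(V+W)-\lambda_k(V)=O(k^{-\sigma})&\quad\Longrightarrow\quad W=0.\label{I2}
\end{align}
No assumption is made on the convexity or the topology of $\Omega$, or on the values of the potentials near the boundary. Both implications fail on domains with a symmetry. It follows from \eqref{I1} that the squares are complete for the $H^{-\alpha}$ norm, $\alpha>r+d/2$, and remain so after any finite number of them is removed. In this topology the free family of \cite{PS} is thus far from minimal.

For generic $\mathcal C^\infty$ domains we obtain the same implications for Gevrey functions, in particular for analytic ones, with $O(k^{-\sigma})$ replaced by $O(e^{-k^a})$ for some $a>0$. Our method needs the potentials to be more regular than the boundary. It does not decide completeness in $L^2$, nor the case of arbitrary $\mathcal C^\infty$ potentials on generic $\mathcal C^\infty$ domains.

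Property \eqref{I2} belongs to inverse spectral theory. The multidimensional Borg--Levinson theorem of Nachman, Sylvester and Uhlmann \cite{NSU} holds on every smooth domain, and incomplete or asymptotic data suffice \cite{Is,CSt}. However, these data include the normal derivatives of the eigenfunctions. The eigenvalues alone determine a smooth potential on a closed negatively curved manifold with simple length spectrum, by the work of Guillemin and Kazhdan \cite{GK} and of Croke and Sharafutdinov \cite{CSh}. In Euclidean domains, spectral invariants of potentials were found by Eskin and Ralston \cite{ER} for rectangles, and by Popov and Topalov \cite{PoT} from invariant tori of the billiard flow. We know of no earlier result asserting that one Dirichlet spectrum determines every smooth potential on a bounded Euclidean domain.

The difficulty is that a function orthogonal to the squares may depend on the domain in an uncontrolled way. We therefore perturb the domain in many ways at once. We mark $n$ sites near each end of finitely many chords and decide, site by site, whether to make a tiny dent. Suppose that each of the resulting domains carries an invisible function. Smooth functions have small metric entropy, so four domains forming a combinatorial rectangle must carry almost the same one. The alternating sum of their weighted heat traces only involves Brownian loops that visit both ends of a chord. It detects the integral of the function along that chord, and this gives a contradiction. No information on the billiard flow is needed.

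Several ingredients are borrowed. The link between closed geodesics and exponentially small terms of the heat trace goes back to Colin de Verdi\`ere \cite{CdV}, and the reduction to an X-ray transform to \cite{GK}. Alternating sums of traces are used in the theory of the Casimir effect. See Schaden \cite{Sc} for their expression through Brownian loops, and Fang and Strohmaier \cite{FS} for the role of the distance between two obstacles. We use the Phragm\'en--Lindel\"of theorem as Coulhon and Sikora do in \cite{CSi}. Entropy counts were applied to inverse problems by Mandache \cite{Ma}, who used them to prove instability.

Section~\ref{theor} contains the abstract genericity result (Theorem~\ref{main}), its proof, and the completeness of the squares (Corollary~\ref{complete}). Section~\ref{appl} gives applications to the identification of a potential and to weakly damped membranes.

\section{Generic properties by small-scale perturbations}\label{theor}

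\subsection{Notations and abstract genericity result}
We fix $d\ge2$ and write $\N=\{1,2,\dots\}$. Potentials and eigenfunctions are real. For $\ell\in\N$ we set
$$
\sigma_\ell=4(d+2)(\ell+1),\qquad r_\ell=d\,\sigma_\ell .
$$

For $m\in\N\cup\{\infty\}$, let $\Sigma_m$ be the set of bounded connected open subsets of $\R^d$ with $\mathcal C^m$ boundary. A basis of neighborhoods of $\Omega$ is given by the sets
$$
\{(\Id+u)(\Omega)\mid u\in\mathcal C^m_c(\R^d,\R^d),\ \|u\|_{\mathcal C^\ell}<\epsilon\},
$$
with $\ell\le m$ finite and $\epsilon$ small. This is a Baire space (see \cite{Mi,PS}), in which $\Sigma_\infty$ is dense. A property is \emph{generic} if it holds on a countable intersection of open dense sets. By $\mathcal C^r(\overline\Omega)$ we mean the restrictions to $\overline\Omega$ of functions in $\mathcal C^r(\R^d)$.

Let $H^\Omega_V$ be the operator $-\Delta+V$ on $\Omega$ with Dirichlet conditions, and let $\lambda_k^\Omega(V)$ be its eigenvalues, in nondecreasing order and with multiplicity. An \emph{eigenbasis} is any corresponding orthonormal basis $(\phi_k)_{k\in\N}$. Given a second potential $W$ and $\theta\in\{0,1\}$, we define the \emph{shifts}
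\begin{equation}\label{shift}
\delta_k=\begin{cases}\displaystyle\int_\Omega W\phi_k^2\,dx&\text{if }\theta=0,\\[2mm]
\lambda_k^\Omega(V+W)-\lambda_k^\Omega(V)&\text{if }\theta=1.\end{cases}
\end{equation}

Let $\beta$ be the standard $d$-dimensional Brownian bridge on $[0,1]$. For $t>0$, let $\mu_t$ be the measure on continuous loops $\omega:[0,1]\to\R^d$ obtained by setting $\omega=x+\sqrt{2t}\,\beta$, with $x$ distributed according to $(4\pi t)^{-d/2}dx$. We write $\av{W}_\omega=\int_0^1W(\omega(s))\,ds$, and $\av{W}_{[p,q]}$ for the mean of $W$ on the segment $[p,q]$. The Dirichlet heat kernel of $U$ is denoted by $K^U_t$. We shall use the following classical facts.

\begin{prop}\label{brown}
Let $U\in\Sigma_\infty$, let $V$ be bounded and continuous, and let $t>0$.
\begin{enumerate}
\item[(a)] (Feynman--Kac formula \cite{Si}.) For $x,y\in U$ and Borel sets $A,A'\subset U$,
\begin{gather*}
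K_t^U(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}}\,
\mathbb P\big((1-s)x+sy+\sqrt{2t}\,\beta(s)\in U\ \ \forall s\big),\\
\Tr e^{-tH_V^U}=\int_{\{\omega\subset U\}}e^{-t\av V_\omega}\,d\mu_t,\\
\mu_t\big(\omega\subset U,\ \omega(0)\in A,\ \omega(\tfrac12)\in A'\big)=\int_A\int_{A'}K_{t/2}^U(x,y)^2\,dy\,dx .
\end{gather*}
\item[(b)] (Kuiper \cite{Ku}.) For $x>0$, the first component of $\beta$ satisfies
$$
\mathbb P(\max\beta_1-\min\beta_1\ge x)=2\sum_{k\ge1}(4k^2x^2-1)e^{-2k^2x^2}\le C(1+x^2)e^{-2x^2}.
$$
\item[(c)] (Schilder's theorem \cite{DZ}.) Let $\mathcal E(\omega)=\frac14\int_0^1|\dot\omega|^2$, with value $+\infty$ outside $H^1$. If $\mathcal F$ is a uniformly closed set of loops based at $0$, then $\limsup_{t\to0}t\log\mathbb P(\sqrt{2t}\,\beta\in\mathcal F)\le-\inf_{\mathcal F}\mathcal E$.
\end{enumerate}
\end{prop}

\begin{prop}\label{count}
\begin{enumerate}
\item[(a)] (Kolmogorov and Tikhomirov \cite{KT}.) Consider a bounded subset of $W^{r,\infty}(\R^d)$ whose elements are supported in a fixed ball. For $0<\eta<1$, it can be partitioned into at most $\exp(C\eta^{-d/r})$ cells of diameter at most $\eta$ for the uniform norm.
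\item[(b)] (K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.) If $\mathcal X$ and $\mathcal Y$ have $Q$ elements each, then every subset of $\mathcal X\times\mathcal Y$ with more than $Q^{3/2}+Q$ elements contains a product $\{X,X'\}\times\{Y,Y'\}$ with $X\ne X'$ and $Y\ne Y'$.
\end{enumerate}
\end{prop}

Let $\V$ be a set of continuous functions on $\R^d$, supported in a fixed ball and compact for the uniform norm. Let $\varepsilon=(\varepsilon_k)_{k\in\N}$ be a sequence of nonnegative numbers. We call $(\V,\varepsilon)$ \emph{$m$-admissible} if, for every finite $\ell\le m$, the set $\V$ is bounded in $W^{r_\ell,\infty}(\R^d)$ and $\varepsilon_k=O(k^{-\sigma_\ell})$.

\begin{theorem}\label{main}
Let $m\in\N\cup\{\infty\}$ and let $(\V,\varepsilon)$ be $m$-admissible. A generic $\Omega\in\Sigma_m$ has the following property. For all $V,W\in\V$, all $\theta\in\{0,1\}$ and every eigenbasis of $H_V^\Omega$, if $|\delta_k|\le\varepsilon_k$ for every $k\in\N$, then $W=0$ on $\Omega$.
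\end{theorem}

The proof occupies the next three subsections. In the first two we fix $(\V,\varepsilon)$, a finite $\ell\le m$, a domain $\Omega\in\Sigma_\infty$ and a number $\gamma>0$. The positive constants $c,C$ may change from line to line. They depend only on these data and on the curves chosen in Lemma~\ref{chords}.

\subsection{Weighted heat traces}
For $U\in\Sigma_\infty$ contained in $\Omega$, for $V,W\in\V$ and for $\theta\in\{0,1\}$, consider the holomorphic function
$$
Z(t;U,V,W)=\int_0^1\Tr\big(We^{-tH^U_{V+\theta\tau W}}\big)\,d\tau,\qquad \re t>0 .
$$
We omit $\theta$ from the notation. By min-max, $\lambda_k^U(V+\theta\tau W)\ge\lambda_k^\Omega(0)-C$. If $t=1/\zeta$ with $\re\zeta\ge1$, then $|t|\le1$ and $\re t\ge|\zeta|^{-2}$. Therefore
\begin{equation}\label{weyl}
\sum_ke^{-(\re t)\lambda_k^\Omega(0)}\le C(\re t)^{-d/2}\le C|\zeta|^d .
\end{equation}

\begin{lemma}\label{traces}
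Let $\delta_k$ be the shifts \eqref{shift} for the domain $U$. Then
\begin{equation}\label{spec}
Z(t;U,V,W)=\sum_k\delta_k\int_0^1e^{-t(\lambda^U_k(V)+\theta\tau\delta_k)}\,d\tau .
\end{equation}
For real $t>0$,
\begin{equation}\label{loop}
Z(t;U,V,W)=\int_{\{\omega\subset U\}}F_t\,d\mu_t,\qquad
F_t(\omega)=\av W_\omega\int_0^1e^{-t\av{V+\theta\tau W}_\omega}\,d\tau .
\end{equation}
For $\re\zeta\ge1$ and $V',W'\in\V$, we have $|Z(1/\zeta;U,V,W)|\le C|\zeta|^d$ and
\begin{equation}\label{lip}
\big|Z(\tfrac1\zeta;U,V,W)-Z(\tfrac1\zeta;U,V',W')\big|\le C|\zeta|^d\big(\|V-V'\|_\infty+\|W-W'\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
For bounded potentials $V_0,V_1$, Duhamel's formula reads
\begin{equation}\label{duh}
e^{-tH^U_{V_0}}-e^{-tH^U_{V_1}}=t\int_0^1e^{-tsH^U_{V_0}}(V_1-V_0)e^{-t(1-s)H^U_{V_1}}\,ds .
\end{equation}
It gives $\frac d{d\tau}\Tr e^{-tH^U_{V+\tau W}}=-t\Tr(We^{-tH^U_{V+\tau W}})$. If $\theta=1$, both sides of \eqref{spec} thus equal $t^{-1}(\Tr e^{-tH^U_V}-\Tr e^{-tH^U_{V+W}})$. If $\theta=0$, \eqref{spec} is the trace computed in the eigenbasis. Differentiating in $\tau$ the Feynman--Kac formula for $\Tr e^{-tH^U_{V+\tau W}}$ yields \eqref{loop}.

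The two bounds follow from \eqref{weyl} and \eqref{duh}. In \eqref{duh}, one estimates the exponential with the longer time in trace norm and the other in operator norm.
\end{proof}

For $p,q\in\overline\Omega$ and $h>0$, let $\mathcal L_h(p,q)$ be the set of loops with $\omega(0)\in\overline\Omega$ that meet both closed balls $\overline B(p,h)$ and $\overline B(q,h)$.

\begin{lemma}\label{upper}
\begin{enumerate}
\item[(i)] If $|p-q|\ge2h$ and $0<t\le1$, then
$$\mu_t(\mathcal L_h(p,q))\le Ct^{-1-d/2}e^{-(|p-q|-2h)^2/t}.$$
\item[(ii)] For every $\kappa>0$ there exist $c_\kappa,h_\kappa>0$ such that, for all $h\le h_\kappa$, $p,q\in\overline\Omega$ and $W\in\V$,
$$
\mu_h\big(\{\omega\in\mathcal L_h(p,q)\mid |\av W_\omega-\av W_{[p,q]}|\ge\kappa\}\big)\le e^{-(|p-q|^2+c_\kappa)/h}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The projection of a loop of $\mathcal L_h(p,q)$ on the direction of $q-p$ has range at least $|p-q|-2h$. Hence (i) follows from Proposition~\ref{brown}(b).

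Suppose that (ii) fails. Then there are $h_j\to0$, $p_j\to p$, $q_j\to q$ and $W_j\to W$ whose exceptional sets $E_j$ satisfy
$$\liminf_j h_j\log\mu_{h_j}(E_j)\ge-|p-q|^2 .$$
For $\varrho>0$, let $\mathcal F_\varrho$ be the set of loops in $\mathcal L_\varrho(p,q)$ with $|\av W_\omega-\av W_{[p,q]}|\ge\kappa/2$. It contains $E_j$ for $j$ large. The set $\{\omega-\omega(0)\mid\omega\in\mathcal F_\varrho\}$ is closed, since $\overline\Omega$ is compact. Proposition~\ref{brown}(c) then gives $\inf_{\mathcal F_\varrho}\mathcal E\le|p-q|^2$.

Letting $\varrho\to0$ and using weak compactness in $H^1$, we find a loop $\omega$ through $p$ and $q$ with $\mathcal E(\omega)\le|p-q|^2$ and $|\av W_\omega-\av W_{[p,q]}|\ge\kappa/2$. Its length is at least $2|p-q|$. By the equality case of the Cauchy--Schwarz inequality, it runs along $[p,q]$ once in each direction at constant speed. Hence $\av W_\omega=\av W_{[p,q]}$, a contradiction.
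\end{proof}

\subsection{Dented domains}
A \emph{good chord} is a segment $[p,q]$ with distinct endpoints on $\partial\Omega$, whose other points lie in $\Omega$, and which is neither tangent nor normal to $\partial\Omega$ at its endpoints. This is an open condition on $(p,q)\in\partial\Omega\times\partial\Omega$. Set
$$\V_\gamma=\{W\in\V\mid\max\nolimits_{\overline\Omega}|W|\ge\gamma\},$$
and assume that this compact set is not empty.

\begin{lemma}\label{chords}
There exist $\kappa,c_0>0$ and smooth curves $p^a,q^a:[0,1]\to\partial\Omega$, $a=1,\dots,J$, with $2J$ pairwise disjoint images, such that:
\begin{enumerate}
\item[(i)] every $[p^a(s),q^a(s')]$ is a good chord, and both partial derivatives of $(s,s')\mapsto|p^a(s)-q^a(s')|$ are at least $c_0$;
\item[(ii)] for every $W\in\V_\gamma$ there is an index $a$, called \emph{adapted} to $W$, such that $|\av W_{[p^a(s),q^a(s')]}|\ge2\kappa$ for all $s,s'$.
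\end{enumerate}
\end{lemma}

\begin{proof}
By Sard's theorem, almost every line is transversal to $\partial\Omega$. The normal lines form a $(d-1)$-parameter family in a manifold of dimension $2d-2$, hence a null set. So almost every line meets $\overline\Omega$ along finitely many good chords. If $W$ has zero mean on every good chord, then $W\mathbf 1_\Omega$ has zero integral on almost every line. Its Fourier transform then vanishes, and $W=0$ on $\Omega$.

By compactness of $\V_\gamma$, there are therefore $\kappa>0$ and good chords $\Gamma_1,\dots,\Gamma_J$ such that $\max_a|\av W_{\Gamma_a}|>3\kappa$ on $\V_\gamma$. Since $\V$ is equicontinuous, we can move them slightly so that their $2J$ endpoints are distinct. A good chord is not normal to the boundary, so each endpoint can be moved along $\partial\Omega$ in a direction that increases the length at first order. Sufficiently short arcs in these directions satisfy (i) and (ii).
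\end{proof}

Let $n$ be a large integer and put
$$h=n^{-2}.$$
The \emph{sites} are the $2Jn$ points $p^a(i/n)$ and $q^a(i/n)$, $1\le i\le n$. By Lemma~\ref{chords}(i) and the triangle inequality, their mutual distances are at least $c/n=c\sqrt h$.

Let $\rho$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and let $\nu_z$ be the inner unit normal at $z$. Fix $\chi\in\mathcal C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. For a site $z$ and a set of sites $S$, define
$$
u_z(x)=h^{\ell+1}\chi\Big(\frac{x-z}h\Big)\nu_z,\qquad
\Omega_S=\Big(\Id+\sum_{z\in S}u_z\Big)(\Omega).
$$
The supports are disjoint, so $\|\sum_{z\in S}u_z\|_{\mathcal C^\ell}\le Ch$. In particular $\Omega_S\in\Sigma_\infty$. The diffeomorphism $\Id+u_z$ preserves $B(z,h)$ and moves its points in the direction $\nu_z$, along which $\rho$ increases in that ball. Hence
$$
\Omega_S=\Omega\setminus\bigcup_{z\in S}A_z,\qquad\text{where }A_z=\Omega\setminus\Omega_{\{z\}}\subset B(z,h).
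$$
We call $A_z$ the \emph{dent} at $z$.

For $n$ large, the ball $B_z=B(z+h\nu_z,h)$ lies in $\Omega$, and $B(z-h\nu_z,h)$ lies in its complement. Consider the smaller ball
$$b_z=B\big(z+\tfrac12h^{\ell+1}\nu_z,\tfrac14h^{\ell+1}\big).$$
It lies in $B_z$, at distance $h^{\ell+1}/4$ from $\partial B_z$. Its preimage under $\Id+u_z$ is $b_z-h^{\ell+1}\nu_z$, which lies in $B(z-h\nu_z,h)$. Thus $b_z\subset A_z$.

\begin{lemma}\label{lower}
Let $p$ and $q$ be sites on $p^a$ and $q^a$ respectively, and let $L=|p-q|$. Let $U$ be the domain obtained by removing from $\Omega$ all dents except $A_p$ and $A_q$. For $n$ large,
$$
K^U_{h/2}(x,y)\ge c\,h^{2\ell-d/2}e^{-L^2/2h}\qquad\text{for all }x\in b_p,\ y\in b_q .
$$
\end{lemma}

\begin{proof}
Let $B_p'$ and $B_q'$ be the balls concentric with $B_p$ and $B_q$, of radius $h/2$. By Hopf's lemma, the heat kernel of the unit ball at time $1$ is at least $c(1-|x|)$ when its second argument has norm at most $1/2$. Since $B_p\subset U$, scaling and domain monotonicity give
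\begin{equation}\label{ends}
\int_{B_p'}K^U_{h^2}(x,x')\,dx'\ge c\,h^\ell\qquad\text{for }x\in b_p .
\end{equation}
The same holds at $q$.

Now take $x'\in B_p'$ and $y'\in B'_q$, and set $\xi(s)=(1-s)x'+sy'$. This segment is $O(h)$-close to $[p,q]$, which belongs to a fixed compact family of good chords. So there is a fixed $s_1>0$ such that $(\rho\circ\xi)'\ge c$ on $[0,s_1]$, $(\rho\circ\xi)'\le-c$ on $[1-s_1,1]$, and $\rho\circ\xi\ge c$ in between. As $\rho(x'),\rho(y')\ge h/2$, we get
$$\rho(\xi(s))\ge c\,(h+\min(s,1-s)).$$
Moreover $\dist(\xi(s),A_z)\ge\rho(\xi(s))/2$ for every site $z\ne p,q$. This is clear when $\rho(\xi(s))\ge2h$. Otherwise $\xi(s)$ is within $Ch$ of $p$ or $q$, hence at distance at least $c\sqrt h$ from $A_z$.

Let $t=h/2-2h^2$. By the above, there is $c_1>0$ such that $\xi+\sqrt{2t}\,\beta$ stays in $U$ whenever
\begin{equation}\label{tube}
|\beta(s)|<2c_1\big(h^{1/2}+h^{-1/2}\min(s,1-s)\big)\qquad\text{for all }s\in[0,1].
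\end{equation}
To estimate the probability of \eqref{tube}, write, for $0\le s\le1/2$,
$$
\beta(s)=w_1(s)-sw_*,\qquad\beta(1-s)=w_2(s)+sw_*,\qquad w_*=w_1(\tfrac12)-w_2(\tfrac12),
$$
where $w_1,w_2$ are independent Brownian motions. By scaling, the event that $|w_i(s)|<c_1(h^{1/2}+h^{-1/2}s)$ for all $s\ge0$ has probability
$$\pi_0=\mathbb P\big(|w_1(s)|<c_1(1+s)\ \ \forall s\ge0\big).$$
This number is positive, because $w_1(s)/s\to0$ almost surely and Brownian motion stays in a given ball up to a given time with positive probability. Also $\mathbb P(|w_*|>c_1h^{-1/2})\to0$. Therefore \eqref{tube} has probability at least $\pi_0^2/2$ for $n$ large.

Since $|x'-y'|\le L+3h$, Proposition~\ref{brown}(a) now gives
$$K^U_t(x',y')\ge c\,h^{-d/2}e^{-L^2/2h}.$$
We conclude by \eqref{ends} and the semigroup property, since $h^2+t+h^2=h/2$.
\end{proof}

The next proposition is the heart of the argument. Although the dents influence each other only by exponentially small amounts for small real times, their interaction has polynomial size somewhere in the complex domain.

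\begin{prop}\label{four}
Let $V\in\V$, $W\in\V_\gamma$, $\theta\in\{0,1\}$, and let $a$ be adapted to $W$. Let $X\ne X'$ be sets of sites on $p^a$, let $Y\ne Y'$ be sets of sites on $q^a$, and let $R$ be a set of sites on the other curves. Write $Z_{XY}(t)=Z(t;\Omega_{R\cup X\cup Y},V,W)$ and
$$
D=Z_{XY}-Z_{X'Y}-Z_{XY'}+Z_{X'Y'} .
$$
Then, for $n$ larger than a constant independent of all these choices,
$$
M:=\sup_{\re\zeta\ge1}|\zeta^{-d}D(1/\zeta)|\ge c\,n^{8-\sigma_\ell}.
$$
\end{prop}

\begin{proof}
Let $p$ be the site of the symmetric difference $X\triangle X'$ with the smallest parameter. Define $q\in Y\triangle Y'$ likewise, and put $L=|p-q|$. Exchanging $X$ with $X'$, or $Y$ with $Y'$, only changes the sign of $D$. So we may assume $p\in X'\setminus X$ and $q\in Y'\setminus Y$. By Lemma~\ref{chords}(i),
\begin{equation}\label{gap}
|p'-q'|\ge L+c_0/n\quad\text{for all }(p',q')\in(X\triangle X')\times(Y\triangle Y'),\ (p',q')\ne(p,q).
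\end{equation}

Let $I_X(\omega)$ be $1$ if $\omega$ avoids all dents at sites of $X$, and $0$ otherwise. By \eqref{loop}, for real $t>0$,
$$
D(t)=\int F_t\,G\,d\mu_t,\qquad G=\mathbf 1_{\{\omega\subset\Omega_R\}}(I_X-I_{X'})(I_Y-I_{Y'}).
$$
We have $|G|\le1$. If $G(\omega)\ne0$, then $\omega$ meets a dent of $X\triangle X'$ and a dent of $Y\triangle Y'$.

\emph{Upper bound for $D(h)$.} Put $b=(L-2h)^2$. By \eqref{gap} and Lemma~\ref{upper}(i),
$$|D(t)|\le Cn^2t^{-1-d/2}e^{-b/t}\qquad\text{for }0<t\le1 .$$
Consider $g(\zeta)=\zeta^{-d}D(1/\zeta)e^{b(\zeta-1)}$ on the half-plane $\re\zeta\ge1$. It is of exponential type, since $M<\infty$ by Lemma~\ref{traces}. It is bounded by $M$ on the line $\re\zeta=1$. It is also bounded on $[1,\infty)$, because $d\ge2$. The Phragm\'en--Lindel\"of theorem, applied in each of the two quadrants, shows that $g$ is bounded. Applied in the half-plane, it then gives $|g|\le M$. At $\zeta=1/h$ we obtain
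\begin{equation}\label{up}
|D(h)|\le C\,M\,h^{-d}e^{-L^2/h}.
\end{equation}

\emph{Lower bound for $D(h)$.} We treat the case $\av W_{[p,q]}\ge2\kappa$. In the opposite case the same argument applies to $-F_h$ and $-D$. Let $E_1$ be the union of the sets $\mathcal L_h(p',q')$ over the pairs in \eqref{gap}. Let $E_2$ be the set of $\omega\in\mathcal L_h(p,q)$ with $\av W_\omega\le\kappa$. By Lemma~\ref{upper},
\begin{equation}\label{err}
\mu_h(E_1\cup E_2)\le Cn^{d+4}e^{-cn}e^{-L^2/h}.
\end{equation}

Suppose that $G(\omega)\ne0$ and $\omega\notin E_1\cup E_2$. Then $\omega$ meets $A_p$ and $A_q$, so that $I_{X'}(\omega)=I_{Y'}(\omega)=0$ and $G(\omega)=1$. Moreover $\av W_\omega>\kappa$, so $F_h(\omega)\ge c$. Since $|F_h|\le C$ everywhere,
$$
D(h)\ge c\,\mu_h(G=1)-C\mu_h(E_1\cup E_2).
$$
Let $U$ be as in Lemma~\ref{lower}. Every loop contained in $U$ with $\omega(0)\in b_p$ and $\omega(1/2)\in b_q$ satisfies $G(\omega)=1$. Hence
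$$
\mu_h(G=1)\ge\int_{b_p}\int_{b_q}K^U_{h/2}(x,y)^2\,dy\,dx\ge c\,h^{2d(\ell+1)+4\ell-d}e^{-L^2/h}.
$$
For $n$ large this dominates \eqref{err}. Comparing with \eqref{up}, we get
$$M\ge c\,h^{2d(\ell+1)+4\ell}=c\,n^{8-\sigma_\ell}.\qedhere$$
\end{proof}

\subsection{Proof of the abstract result}
\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\gamma>0$. A \emph{witness} for a domain $U$ consists of $\theta\in\{0,1\}$, of $V,W\in\V$ and of an eigenbasis of $H^U_V$, such that $\max_{\overline U}|W|\ge\gamma$ and $|\delta_k|\le\varepsilon_k$ for all $k$. Let $\mathcal B_\gamma$ be the set of domains in $\Sigma_m$ that have a witness. The theorem follows, on taking $\gamma=1,1/2,1/3,\dots$, once we show that $\mathcal B_\gamma$ is closed and has empty interior.

We begin with closedness. Let $U_j=(\Id+u_j)(U)\in\mathcal B_\gamma$ with $\|u_j\|_{\mathcal C^1}\to0$. After extraction, their witnesses have the same $\theta$, and $V_j\to V$, $W_j\to W$ uniformly. Pull the quadratic forms back to $U$. By min-max, each eigenvalue for $V_j$ or $V_j+W_j$ converges to the corresponding one for $V$ or $V+W$. For each $k$, the pulled-back $k$-th eigenfunctions are bounded in $H^1_0(U)$. After a diagonal extraction they converge, weakly in $H_0^1(U)$ and strongly in $L^2(U)$, to orthonormal eigenfunctions of $H^U_V$ with eigenvalues $\lambda_k^U(V)$. These form an eigenbasis, since every eigenvalue occurs with its full multiplicity. All the inequalities pass to the limit, so $U\in\mathcal B_\gamma$.

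Suppose now that $\mathcal B_\gamma$ has nonempty interior. It then contains a neighborhood of some $\Omega\in\Sigma_\infty$, defined by a $\mathcal C^\ell$ norm with $\ell\le m$ finite. In particular $\V_\gamma$ is not empty. We apply the previous constructions to $\Omega$ and $\ell$. For $n$ large, all the $2^{2Jn}$ domains $\Omega_S$ belong to $\mathcal B_\gamma$. Choose a witness for each of them. Its function $W$ lies in $\V_\gamma$, because $\Omega_S\subset\Omega$.

Set
$$
\sigma=\sigma_\ell,\qquad\eta=n^{1-\sigma},\qquad N=\lceil n^{1-1/\sigma}\rceil .
$$
Then $|\delta_k|\le C\eta$ for $k>N$. By Proposition~\ref{count}(a), we can partition $\V$ into at most $\exp(CN)$ cells of diameter at most $\eta$. We define the \emph{color} of $S$ as the following list of data of its witness:
\begin{itemize}
\item the value of $\theta$ and a chosen index $a$ adapted to $W$;
\item the cells containing $V$ and $W$;
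\item the integer parts of $\lambda_k^{\Omega_S}(V)/\eta$ and $\delta_k/\eta$, for $k\le N$.
\end{itemize}
All the domains $\Omega_S$ contain a fixed ball, so $|\lambda^{\Omega_S}_k(V)|\le Ck^{2/d}$. Also $|\delta_k|\le C$. The number of colors is therefore at most $\exp(CN\log n)=e^{o(n)}$.

Choose a most frequent color and let $a$ be its index. Write $S=R\cup X\cup Y$, where $X$ lies on $p^a$, $Y$ on $q^a$ and $R$ on the other curves. For some $R$, at least $4^ne^{-o(n)}$ pairs $(X,Y)$ give the chosen color. For $n$ large this exceeds $2^{3n/2}+2^n$. By Proposition~\ref{count}(b), there are $X\ne X'$ and $Y\ne Y'$ such that the four sets
$$R\cup X\cup Y,\quad R\cup X'\cup Y,\quad R\cup X\cup Y',\quad R\cup X'\cup Y'$$
have the same color. Denote the corresponding domains by $U_1,\dots,U_4$, and the potentials of their witnesses by $V_i,W_i$.

Let $t=1/\zeta$ with $\re\zeta\ge1$. Compare the series \eqref{spec} for $Z(t;U_i,V_i,W_i)$ and $Z(t;U_1,V_1,W_1)$. Their $k$-th terms differ by at most $C\eta\,e^{-(\re t)\lambda_k^\Omega(0)}$. For $k\le N$ this holds because the eigenvalues and the shifts agree to within $\eta$. For $k>N$ it holds because both shifts are $O(\eta)$. By \eqref{weyl},
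$$
|Z(t;U_i,V_i,W_i)-Z(t;U_1,V_1,W_1)|\le C\eta|\zeta|^d .
$$
Since the cells agree, \eqref{lip} allows us to replace $(V_i,W_i)$ by $(V_1,W_1)$ in this inequality. Thus the alternating sum $D$ built with $(V_1,W_1)$ satisfies
$$
|D(1/\zeta)|\le C\,n^{1-\sigma}|\zeta|^d\qquad\text{for }\re\zeta\ge1 .
$$
For $n$ large this contradicts Proposition~\ref{four}.
\end{proof}

\subsection{Consequences of the abstract result}
We say that $f$ is \emph{Gevrey} on $\overline\Omega$ if it extends smoothly to a neighborhood of $\overline\Omega$ on which, for some $M$,
\begin{equation}\label{gev}
|\partial^\iota f|\le M^{|\iota|+1}(\iota!)^M\qquad\text{for every multi-index }\iota .
\end{equation}
Functions that are analytic near $\overline\Omega$ are Gevrey.

\begin{cor}\label{decay}
In the following statements, $\theta\in\{0,1\}$ and the eigenbasis of $H_V^\Omega$ are arbitrary.
\begin{enumerate}
\item[(i)] Let $m\in\N$. For a generic $\Omega\in\Sigma_m$ and all $V,W\in\mathcal C^{r_m}(\overline\Omega)$, if $\delta_k=O(k^{-\sigma_m})$, then $W=0$.
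\item[(ii)] For a generic $\Omega\in\Sigma_\infty$ and all Gevrey functions $V,W$ on $\overline\Omega$, if $\delta_k=O(e^{-k^a})$ for some $a>0$, then $W=0$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i) and $M\in\N$, let $\V$ be the set of functions supported in $\overline B(0,M)$ whose $W^{r_m,\infty}$ norm is at most $M$, and let $\varepsilon_k=Mk^{-\sigma_m}$. For (ii), let $\V$ be the set of smooth functions supported in $\overline B(0,M)$ that satisfy \eqref{gev}, and let $\varepsilon_k=Me^{-k^{1/M}}$. These pairs are admissible by Ascoli's theorem. Apply Theorem~\ref{main} and intersect over $M$. Any $V,W$ as in the statement extend, by means of a compactly supported Gevrey cut-off function, to elements of $\V$ for $M$ large. Increasing $M$ if necessary, their shifts satisfy $|\delta_k|\le\varepsilon_k$ for all $k$.
\end{proof}

This proves \eqref{I1} and \eqref{I2}. We can now state the completeness result.

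\begin{cor}\label{complete}
Let $m\in\N$ and $\alpha>r_m+d/2$. A generic $\Omega\in\Sigma_m$ has the following property. For every $V\in\mathcal C^{r_m}(\overline\Omega)$, every eigenbasis $(\phi_k)$ of $H_V^\Omega$ and every $k_0\in\N$, the closure in $H^{-\alpha}(\R^d)$ of
$$\operatorname{span}\{\phi_k^2\mid k\ge k_0\}$$
contains all finite measures on $\overline\Omega$. Here the $\phi_k$ are extended by zero. In particular, each square is a limit in $H^{-\alpha}(\R^d)$ of linear combinations of the others.
\end{cor}

\begin{proof}
Finite measures belong to $H^{-\alpha}(\R^d)$. A continuous linear form on this space is given by some $W\in H^\alpha(\R^d)\subset\mathcal C^{r_m}(\R^d)$. If it annihilates $\phi_k^2$ for $k\ge k_0$, then $W=0$ on $\overline\Omega$ by Corollary~\ref{decay}(i). It therefore annihilates every measure on $\overline\Omega$. The Hahn--Banach theorem concludes the proof.
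\end{proof}

Genericity cannot be dropped. Suppose that $\Omega$ is symmetric about a hyperplane, and let $W$ be odd. The Laplacian has an eigenbasis of even and odd functions, whose squares are all orthogonal to $W$. Moreover $H_W^\Omega$ and $H_{-W}^\Omega$ are isospectral. The last assertion of Corollary~\ref{complete} also fails for the usual eigenbasis of the orthotope $\prod_i(0,l_i\pi)$. Indeed, the functions $\prod_i\cos(2k_ix_i/l_i)$ are, up to constants, biorthogonal to the squares.

\section{Applications to inverse problems and to damped membranes}\label{appl}

\subsection{Identification of a potential from one spectrum}
The case $\theta=1$ of Corollary~\ref{decay} is a uniqueness theorem. The case $\theta=0$ is its linearization, at every smooth potential. Together they give a stability estimate from finitely many eigenvalues, by a compactness argument that is familiar in other inverse problems (see \cite{AS}).

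\begin{theorem}\label{inverse}
Let $m\in\N$. A generic $\Omega\in\Sigma_m$ has the following properties.
\begin{enumerate}
\item[(i)] Two potentials $V,V'\in\mathcal C^{r_m}(\overline\Omega)$ with $\lambda_k^\Omega(V)-\lambda_k^\Omega(V')=O(k^{-\sigma_m})$ are equal. In particular, the Dirichlet spectrum determines the potential in $\mathcal C^\infty(\overline\Omega)$.
\item[(ii)] For every compact subset $\mathcal Q$ of a finite-dimensional subspace of $\mathcal C^{r_m}(\overline\Omega)$, there exist $N$ and $C$ such that
$$
\|V-V'\|_{L^\infty(\Omega)}\le C\max_{k\le N}|\lambda^\Omega_k(V)-\lambda^\Omega_k(V')|\qquad\text{for all }V,V'\in\mathcal Q .
$$
\end{enumerate}
For a generic $\Omega\in\Sigma_\infty$, two Gevrey potentials with the same Dirichlet spectrum are equal.
\end{theorem}

\begin{proof}
Assertion (i) and the last assertion are Corollary~\ref{decay} with $\theta=1$ and $W=V'-V$.

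Suppose that (ii) fails. Then there are $V_j\ne V_j'$ in $\mathcal Q$ such that
\begin{equation}\label{contra}
\max_{k\le j}|\lambda^\Omega_k(V_j)-\lambda_k^\Omega(V_j')|\le\tfrac1j\|V_j-V_j'\|_{L^\infty(\Omega)} .
\end{equation}
After extraction, $V_j\to V$, $V_j'\to V'$, and $(V_j'-V_j)/\|V_j'-V_j\|_{L^\infty(\Omega)}$ tends to a nonzero $W\in\mathcal C^{r_m}(\overline\Omega)$. The potentials $V$ and $V'$ are isospectral, so $V=V'$ by (i).

Let $P$ be the projection onto an eigenspace of $H_V^\Omega$. The sum of the eigenvalues issuing from this eigenspace is a $\mathcal C^1$ function of the potential near $V$, and its derivative at $V$ in the direction $W$ is $\Tr(WP)$ (see \cite{Ka}). Hence \eqref{contra} gives $\Tr(WP)=0$. A real symmetric matrix with zero trace has zero diagonal in a suitable orthonormal basis. So $H_V^\Omega$ has an eigenbasis with $\int_\Omega W\phi_k^2\,dx=0$ for all $k$. This contradicts Corollary~\ref{decay}(i) with $\theta=0$.
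\end{proof}

\subsection{Weakly damped membranes}
Consider the equation
$$
\partial_t^2v-\Delta v+2\epsilon\,a(x)\,\partial_tv=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega,
$$
with a damping profile $a\ge0$ and a small parameter $\epsilon>0$. When the Laplacian-Dirichlet spectrum is simple, the $k$-th mode decays at the rate $\epsilon R_k(a)+O(\epsilon^2)$, where
$$R_k(a)=\int_\Omega a\,\phi_k^2\,dx .$$
The design problem of H\'ebrard and Henrot \cite{HH}, which motivated \cite{PS}, is stated in terms of these quantities.

On a rectangle with simple spectrum, an infinite-dimensional family of smooth profiles damps all modes at the same first-order rate. It suffices to add to a constant a small function that is odd about an axis of symmetry. This freedom disappears on a generic domain.

\begin{prop}
Let $m\in\N$. For a generic $\Omega\in\Sigma_m$, two profiles $a,a'\in\mathcal C^{r_m}(\overline\Omega)$ with $R_k(a)-R_k(a')=O(k^{-\sigma_m})$ coincide. In particular, a profile of class $\mathcal C^{r_m}$ that damps all but finitely many modes at the same first-order rate is constant.
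\end{prop}

\begin{proof}
The spectrum is generically simple \cite{Mi,Uh,PS}. Apply Corollary~\ref{decay}(i) with $\theta=0$, $V=0$ and $W=a-a'$. For the last assertion, take for $a'$ the constant equal to the common value of the $R_k(a)$.
\end{proof}

\end{document}
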